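# From Measuring Value to Weighting Engagement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milli, Belli, and Hardt proposed replacing a recommender's weighted sum of engagement signals by the posterior probability that the user values an item, computed from a Bayesian network. We ask how much the posterior gains by being nonlinear. Call a network a *funnel* if it is a tree in which each behavior requires its parent. Under a uniform prior, we prove that on every funnel some weighted sum has at least one third of the posterior's reliability. The weights can be computed in linear time, and one third cannot be raised above two fifths. For general networks, interactions of bounded order guarantee a constant fraction of the posterior's reliability exactly when the pathwidth is bounded. The funnel result extends Lyons' conductance bound for percolation on trees to the problem of distinguishing two arbitrary percolation laws.

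## 1 Introduction

A recommender usually scores an item by a weighted sum of behaviors such as clicks, replies, and shares. Milli, Belli, and Hardt [11] instead fit a Bayesian network with a binary latent variable $V$ for value, give $V$ its meaning through an anchor behavior, and optimize $\mathbb P(V=1\mid\text{Behaviors})$. One of their arguments for this objective is that it draws inferences from combinations of behaviors, which linear weights cannot do.

This proposal makes two changes at once: the objective is derived from a model of value, and it is nonlinear. Suppose a designer accepts the model but wants to keep a list of weights that can be published and audited. How much does the designer lose?

The loss can be total, for instance if $V$ is the parity of two behaviors. But the network in [11] has a particular structure. Most arrows between its behaviors record *prerequisites*, as when a user must linger six seconds before lingering twelve. We show that this structure limits what nonlinearity can achieve.

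### 1.1 Our contributions

We state three contributions for the uniform prior used in [11].

1. On every funnel, the posterior is at most $3$ times as reliable as the best linear objective, whatever the size, depth, and parameters of the funnel (Theorem 1). The worst case is at least $5/2$ (Theorem 2). For other priors, we determine the worst case to within a factor of two.

2. On networks of pathwidth $w$, interactions among $w+1$ behaviors come within an absolute constant of the posterior (Theorem 3), while interactions among $w$ behaviors need not (Theorem 4). Bounded pathwidth characterizes the graph classes on which a bounded order suffices (Corollary 3).

3. For networks shaped like the Twitter network of [11], it is enough to let the weights depend on how the user reached the item. The loss is then a factor of at most $3.2$ (Corollary 4).

### 1.2 Reliability and the order of an objective

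Let $\mathbf B=(B_1,\dots,B_n)$ list all behaviors, including the anchor. Write $\pi_v=\mathbb P(V=v)>0$, and let $P_v$ be the law of $\mathbf B$ given $V=v$. Following measurement theory, the *reliability* of an objective $f$ is
$$R(f)=\operatorname{Corr}(f(\mathbf B),V)^2,$$
with $R(f)=0$ for constant $f$.

Reliability has a direct meaning for ranking. Suppose items differ only in how often they are valued, as [11] assumes of its two datasets. Then all objectives that correlate positively with $V$ rank items identically in expectation, and they differ only in noise. Estimating an item's value rate $\pi_1$ from the average of $f$ over $N$ independent impressions gives variance $\pi_0\pi_1/(NR(f))$. A ratio of reliabilities is therefore a ratio of sample sizes.

An objective has *order $k$* if it is a sum of functions of at most $k$ behaviors each. For binary behaviors, order one means a weighted sum plus a constant. Let $R_k$ be the largest reliability at order $k$, and let $R_*=R_n$. The posterior attains $R_*$, and
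$$1-R_*=\frac{\mathbb E\operatorname{Var}(V\mid\mathbf B)}{\operatorname{Var}V}=\sum_b\frac{P_0(b)P_1(b)}{\pi_0P_0(b)+\pi_1P_1(b)}.\tag{1}$$
Our subject is the ratio $R_*/R_k$.

## 2 Related work

Milli, Pierson, and Garg [12] derive optimal linear weights in a model with Gaussian prediction noise and strategic producers. Psychometrics has studied both the most reliable linear composite [7] and the reliability of posterior probabilities [4]. Our question is the worst-case gap between these two quantities.

The closest mathematical work concerns hitting probabilities. Lyons [9] showed that a weighted second moment, equivalently an electrical conductance, determines the probability that percolation reaches the leaves of a tree up to a factor of two. Marchal [10] sharpened the bound, and Benjamini, Pemantle, and Peres [1] proved an analogue for Markov chains. In our terms, Lyons' theorem gives $R_*\le2R_1$ when progress through the funnel is independent of $V$ and reaching the end reveals $V$. We let every step depend on $V$ arbitrarily, and we show that the constant two then fails. At the other extreme, funnels of depth one are the product measures of Kakutani [5].

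For general Bayesian networks, Daskalakis and Pan [2] show that some node and its parents carry a $1/n$ share of the squared Hellinger distance. Our bounds do not depend on $n$. The quantity $R_k$ is a form of low-degree correlation [15]. Linear and low-degree estimators have been studied for broadcasting on trees [3, 6], where the interior of the tree is hidden. Here only $V$ is hidden.

We borrow two techniques. Lemma 1 is standard quadratic duality, and related dual certificates appear in [8, 16]. The pairing of a forward and a reverse martingale in Theorem 3 goes back to Rota [14].

## 3 Linear objectives on funnels

*Notation.* Put $\theta=\min(\pi_0,\pi_1)$. For an objective $f$, let $\Delta(f)=\mathbb E_1f-\mathbb E_0f$ and $\sigma^2(f)=\pi_0\operatorname{Var}_0f+\pi_1\operatorname{Var}_1f$. Then
$$\frac{R(f)}{1-R(f)}=\frac{\pi_0\pi_1\Delta(f)^2}{\sigma^2(f)}.$$
Write $S_k=R_k/(1-R_k)$, which is finite if $P_0$ and $P_1$ have the same support. For a signed measure $Q$ of total mass one, let $\chi^2(Q\|P)=\sum Q^2/P-1$. For numbers, let $\chi(q,p)=(q-p)^2/(p(1-p))$.

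A pair $(Q_0,Q_1)$ of signed measures of mass one is *$k$-matched* if $Q_v$ vanishes wherever $P_v$ does and the two have the same marginal on every set of at most $k$ behaviors. Its *cost* is
$$\pi_1\chi^2(Q_0\|P_0)+\pi_0\chi^2(Q_1\|P_1).$$

**Lemma 1.** *Every $k$-matched pair has cost at least $S_k$. If $S_k<\infty$, exactly one pair has cost $S_k$, and it satisfies $Q_0=(1+\pi_0(f-\mathbb E_0f))P_0$ for an optimal objective $f$ of order $k$.*

*Proof.* For a matched pair and $f$ of order $k$, we have $\Delta(f)=\sum(Q_0-P_0)f-\sum(Q_1-P_1)f$. Cauchy–Schwarz gives $\Delta(f)^2\le\sigma^2(f)\sum_v\chi^2(Q_v\|P_v)/\pi_v$, which is the first claim.

If $S_k<\infty$, the convex quadratic $\sigma^2(f)-2\Delta(f)$ is bounded below on objectives of order $k$, so it has a minimizer $f$. This satisfies $\Delta(g)=\sum_v\pi_v\operatorname{Cov}_v(f,g)$ for all $g$ of order $k$. Hence
$$Q_0=(1+\pi_0(f-\mathbb E_0f))P_0,\qquad Q_1=(1-\pi_1(f-\mathbb E_1f))P_1$$
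are matched. Since $\Delta(f)=\sigma^2(f)$, their cost is $\pi_0\pi_1\sigma^2(f)=R(f)/(1-R(f))$. So both $f$ and the pair are optimal. The pair is unique because the cost is strictly convex. ∎

It follows that $R_k$ is continuous in $(P_0,P_1)$. It is lower semicontinuous as a supremum over $f$. It is upper semicontinuous because, when $R_k<1$, the optimal pair remains matched for nearby laws and its cost varies continuously.

**Assumption 1 (Funnel).** The behaviors are binary and are the non-root nodes of a tree whose root $o$ has $B_o=1$. Given $V=v$, they form a Bayesian network on this tree with
$$P_v(B_c=1\mid B_{c^-})=p_{v,c}\,B_{c^-},$$
where $c^-$ is the parent of $c$.

The root stands for showing the item. A behavior becomes available once its parent has occurred, and its probability may then depend on value in any way. Naive Bayes is the case of depth one. By continuity, it suffices to prove our inequalities when all $p_{v,c}\in(0,1)$, which we now assume.

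### 3.1 Algorithm for the optimal weights

Let $\mu_v(u)=P_v(B_u=1)$ and
$$a_{v,c}=\frac{\pi_{1-v}}{\mu_v(c^-)\,p_{v,c}(1-p_{v,c})}.$$
The following steps take $O(n)$ arithmetic operations.

1. From the leaves upward, with empty sums equal to zero, compute
$$q_c=\frac{a_{0,c}p_{0,c}+a_{1,c}p_{1,c}}{a_{0,c}+a_{1,c}+C_c},\qquad C_u=\sum_{c:\,c^-=u}\Big(\sum_va_{v,c}(q_c-p_{v,c})^2+C_cq_c^2\Big).$$
2. From the root downward, set $z_o=1$, $z_c=q_cz_{c^-}$, and $i_c=a_{0,c}(z_c-p_{0,c}z_{c^-})$.
3. Give behavior $u$ the weight $i_u-\sum_{c:\,c^-=u}p_{0,c}\,i_c$.

**Proposition 1.** *These weights attain $R_1$, and*
$$S_1=C_o=\min_{z:\,z_o=1}\ \sum_v\sum_ca_{v,c}(z_c-p_{v,c}z_{c^-})^2.\tag{2}$$

*Proof.* Under $P_v$, the variables $D_{v,c}=B_c-p_{v,c}B_{c^-}$ are martingale differences in any topological order. They are therefore orthogonal, with variances $\pi_{1-v}/a_{v,c}$. Together with the constants, they span the objectives of order one.

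By orthogonal projection, among signed measures of mass one that give each $B_c$ mean $z_c$, the one minimizing $\chi^2(\cdot\|P_v)$ has density
$$1+\frac1{\pi_{1-v}}\sum_ca_{v,c}(z_c-p_{v,c}z_{c^-})D_{v,c}$$
with respect to $P_v$. Lemma 1 now identifies $S_1$ with the minimum in (2).

By induction from the leaves, the terms of (2) below $u$ have minimum $C_uz_u^2$ for given $z_u$, attained by taking $z_c=q_cz_{c^-}$. Finally, Lemma 1 shows that $\sum_ci_cD_{0,c}$ is an optimal objective. Expanding it gives the weights. ∎

Note that $q_c\in(0,1)$. It will help to split $C_u$ into one part for each value of $V$. Define
$$x_v(u)=\sum_{c:\,c^-=u}\Big(\chi(q_c,p_{v,c})+\frac{q_c^2}{p_{v,c}}\,x_v(c)\Big).\tag{3}$$
Induction gives $C_u=\sum_v\pi_{1-v}x_v(u)/\mu_v(u)$. In particular,
$$S_1=\pi_1x_0(o)+\pi_0x_1(o).\tag{4}$$

### 3.2 The guarantee

**Theorem 1.** *On every funnel,*
$$R_*\le\Big(1+\frac1\theta\Big)R_1\qquad\text{and}\qquad R_*\le1-e^{-2S_1/\theta}.$$
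*In particular, $R_*\le3R_1$ under the uniform prior.*

If $S_1$ is small, then small signed perturbations of $P_0$ and $P_1$ agree in their means. We must turn this into a single distribution that is close to both laws. The next lemma does so for one edge.

**Lemma 2.** *Let $p_0,p_1,q\in(0,1)$ and $x_0,x_1\ge0$, and put $X_v=\chi(q,p_v)+q^2x_v/p_v$. There is an $r\in(0,1)$ such that, for both $v=0$ and $v=1$,*
$$\frac{(1-r)^2}{1-p_v}+\frac{r^2}{p_v}\,e^{2x_v+x_{1-v}}\le e^{2X_v+X_{1-v}}.$$

*Proof.* We interpolate along the edge. For $\tau\in[0,1]$, let $m=q+\tau(1-q)$ and $n_v=p_v+\tau(1-p_v)$, and define $\xi_v(\tau)$ by
$$1+\xi_v=\frac{n_v}{m^2}\Big(\frac{q^2(1+x_v)}{p_v}+\frac{\tau(1-q)^2}{1-p_v}\Big).$$
Then $\xi_v(0)=x_v$ and $\xi_v(1)=X_v$, and $\xi_v\ge0$ by Cauchy–Schwarz. Put $\kappa=m'/m>0$ and $h_v=n_v'/(\kappa n_v)>0$. Differentiating gives
$$\xi_v'/\kappa=(h_v-2)(1+\xi_v)+1/h_v.$$

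Let $J=\sqrt{2e^{\xi_0+\xi_1}-1}$. Define $\rho$ by $\rho'/\rho=\kappa J$ and $\rho(1)=1$, and set $r=\rho(0)$. We claim that $\Phi_v=\rho^2e^{2\xi_v+\xi_{1-v}}/n_v$ satisfies
$$\Phi_v'\ge\frac{(\rho')^2}{1-p_v}.\tag{5}$$
Integrating (5) proves the lemma, since $\int_0^1(\rho')^2\ge(1-r)^2$.

Fix $v$, and write $x=\xi_v$ and $y=\xi_{1-v}$. Let
$$K=2-J^2e^{-2x-y}=2-2e^{-x}+e^{-2x-y}>0.$$
The left side of (5) minus the right side, divided by $\kappa\Phi_v$, equals
$$(1+2x)h_v+\frac K{h_v}+(1+y)h_{1-v}+\frac1{h_{1-v}}+2J-6-4x-2y.$$
By the AM–GM inequality this is at least $2F(x,y)$, where
$$F(x,y)=\sqrt{(1+2x)K}+\sqrt{1+y}+\sqrt{2e^{x+y}-1}-3-2x-y.$$
It remains to show that $F\ge0$ for $x,y\ge0$.

First, $F$ is nondecreasing in $y$. Since $K\ge e^{-2x-y}$, the $y$-derivative of the first term is at least
$$-\tfrac12\sqrt{1+2x}\,e^{-x-y/2}\ge-\frac1{2\sqrt{1+y}},$$
which the second term offsets. The third term has derivative $e^{x+y}/\sqrt{2e^{x+y}-1}\ge1$.

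So let $y=0$, and put $L=1+x$ and $a=x^4/L^2$. Now $K=1+(1-e^{-x})^2\ge1+x^2/L^2$, so $(1+2x)K\ge L^2-a$. Write $\sqrt{L^2-a}=L-d$. Then $a=2Ld-d^2$ and $0\le d\le a/L$.

The bounds $x/L^2\le1/4$ and $x^2/L^3\le4/27$ give $a\le x^3/4$ and $2d^2\le x^4/12$. Therefore
$$(L+d)^2=L^2+a+2d^2\le L^2+\frac{x^3}3+\frac{x^4}{12}\le2e^x-1.$$
It follows that $F(x,0)\ge(L-d)+(L+d)-2L=0$. ∎

*Proof of Theorem 1.* Let $P_v^u$ be the law of the behaviors strictly below $u$, given $B_u=1$ and $V=v$. We construct probability measures $Q^u$ with
$$\sum\frac{(Q^u)^2}{P_v^u}\le e^{2x_v(u)+x_{1-v}(u)}\qquad(v=0,1).\tag{6}$$
At a leaf, both sides equal one.

At any other node, treat the children independently. For a child $c$, take $r$ from Lemma 2 applied to $p_{v,c}$, $q_c$, and $x_v(c)$. With probability $r$, set $B_c=1$ and continue with $Q^c$. Otherwise set the whole branch to zero. The left side of (6) is a product over the children, so Lemma 2 and (3) prove (6).

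The pair $(Q^o,Q^o)$ is $n$-matched. Writing $x_v=x_v(o)$, Lemma 1 gives
$$\frac1{1-R_*}\le\pi_1e^{2x_0+x_1}+\pi_0e^{2x_1+x_0}.\tag{7}$$
By (4), $x_0+x_1\le S_1/\theta$, which proves the second inequality.

If $S_1\ge\theta$, then $(1+1/\theta)R_1\ge1$ and the first inequality is immediate. Suppose $S_1<\theta$. The right side of (7) is convex in $(x_0,x_1)$, so its maximum on the segment defined by (4) and $x_0,x_1\ge0$ is at an endpoint.

Consider the endpoint $(b,0)$, where $b=S_1/\pi_1<1$. Using $e^{2b}\le(1+b)/(1-b)$ and $e^b\le1/(1-b)$, we get
$$\pi_1e^{2b}+\pi_0e^b\le\frac{1+S_1}{1-b}\le\frac{1+S_1}{1-S_1/\theta}.$$
The other endpoint is symmetric. Rearranging gives $R_*\le(1+1/\theta)S_1/(1+S_1)$. ∎

The second inequality says that a nearly perfect posterior forces a nearly perfect linear objective. This gives a version of Kakutani's criterion for trees.

**Corollary 1.** *Two funnel laws on an infinite, locally finite tree are mutually singular if and only if $S_1\to\infty$ along the truncations to finite depth.*

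*Proof.* By martingale convergence of the posterior, the laws are singular if and only if $R_*\to1$ along the truncations. Now use $R_1\le R_*\le1-e^{-2S_1/\theta}$. ∎

For naive Bayes we can give the exact trade-off.

**Corollary 2.** *At depth one and under the uniform prior, $R_*\le\tanh S_1$. The bound is approached at every value of $S_1$, so the worst ratio $R_*/R_1$ is $\max_{s>0}(1+1/s)\tanh s\approx1.53$.*

*Proof.* Let $Q$ be the product of the Bernoulli$(q_c)$ laws. Then $\sum Q^2/P_v=\prod_c(1+\chi(q_c,p_{v,c}))\le e^{x_v(o)}$. Lemma 1, (4), and convexity give $1/(1-R_*)\le(1+e^{2S_1})/2$, which is the bound.

For sharpness, take $p_{0,c}=0$ and $p_{1,c}=2s/n$. Equal weights are optimal by symmetry, so $S_1\to s$ as $n\to\infty$. By (1), $R_*\to\tanh s$. ∎

### 3.3 Tightness of the guarantee

**Theorem 2.** *For every prior, the supremum of $R_*/R_1$ over funnels is at least $\frac32+\frac1{2\theta}$.*

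*Proof.* Relabel so that $\pi_1=\theta$, and let $\alpha=(1-\theta)/(2+2\theta)$. On the complete binary tree of depth $\ell$, give every behavior the parameters $p_1=(1+\alpha\delta)/2$ and $p_0=p_1+\delta/2$, with $\delta>0$ small.

We have $\chi(p_1,p_0)=\delta^2+O(\delta^3)$ and $2p_1^2/p_0=1-(1-\alpha)\delta+O(\delta^2)$. Taking $z=\mu_1$ in (2) gives, uniformly in $\ell$,
$$R_1\le S_1\le2\theta\,\chi(p_1,p_0)\sum_{j\ge0}\Big(\frac{2p_1^2}{p_0}\Big)^j=\frac{4\theta(1+\theta)}{1+3\theta}\,\delta+o(\delta).\tag{8}$$

By (1) and the weighted AM–GM inequality, $R_*\ge u_\ell:=1-\sum P_0^\theta P_1^{1-\theta}$. Put $g=p_0^\theta p_1^{1-\theta}$ and $b=(1-p_0)^\theta(1-p_1)^{1-\theta}$. Splitting at the root gives $u_0=0$ and $u_{\ell+1}=\varphi(u_\ell)$, where $\varphi(u)=1-(b+g-gu)^2$.

The map $\varphi$ is increasing on $[0,1]$ and $\varphi(0)>0$. Hence $u_\ell$ increases to the unique positive root of the quadratic $\varphi(u)-u$. Taylor expansion gives $b+g=1-\theta(1-\theta)\delta^2/2+O(\delta^3)$ and $2g=1+(\alpha+\theta)\delta+O(\delta^2)$. So, coefficient by coefficient,
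$$\frac{\varphi(2\delta h)-2\delta h}{\delta^2}\longrightarrow\theta(1-\theta)+2(\alpha+\theta)h-h^2\qquad(\delta\to0).$$
The positive root of the limit is $h=1+\theta$. Thus $\lim_\ell u_\ell=2(1+\theta)\delta+o(\delta)$. Dividing by (8) and letting $\delta\to0$ gives $(1+3\theta)/(2\theta)$. ∎

## 4 Objectives of bounded order on general networks

We now drop Assumption 1. From here on the prior is uniform, and in this section behaviors may take values in arbitrary finite sets.

A model *factors over* an undirected graph $G$ on the behaviors if each $P_v$ is a product of nonnegative functions of cliques of $G$. A Bayesian network with root $V$ factors over its moral graph with $V$ deleted.

The graph $G$ has *pathwidth* at most $w$ if there is a sequence of sets, called bags, of at most $w+1$ vertices each, such that every edge lies in a bag and every vertex lies in a nonempty interval of bags.

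### 4.1 A sufficient order

**Theorem 3.** *If the model factors over a graph of pathwidth at most $w$, then $R_*\le73\,R_{w+1}$.*

*Proof.* By continuity, assume all factors are positive. Insert between consecutive bags their intersection, so that consecutive bags are nested. Let $Y_1,\dots,Y_T$ be the configurations of the bags, and let $Y_0$ be constant. Every clique lies in a bag, and any vertex occurring both before and after a bag lies in that bag. Hence $(Y_t)$ is a Markov chain under each $P_v$.

Put $S=S_{w+1}$ and take the optimal pair from Lemma 1. Let $L_v=Q_v/P_v$ and $e_v=\mathbb E_v(L_v-1)^2$, so that $e_0+e_1=2S$. The two signed measures give $(Y_t,Y_{t+1})$ a common marginal $z_t(y,y')$, and give $Y_t$ a common marginal $z_t(y)$. Define
$$\mu_{v,t}(y)=P_v(Y_t=y),\qquad\rho_{v,t}(y)=\frac{z_t(y)}{\mu_{v,t}(y)}=\mathbb E_v[L_v\mid Y_t=y].$$
Call $(t,y)$ *good* if $\rho_{v,t}(y)\ge1/3$ for both $v$, and *bad* otherwise. The initial state is good.

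*Step 1: bad states are rarely reached.* Let $M_t=\mathbb E_v[L_v-1\mid Y_0,\dots,Y_t]$ and $M^*=\max_t|M_t|$. Doob's inequality gives $\mathbb E_v(M^*)^2\le4e_v$. By the Markov property,
$$|\rho_{v,t}(Y_t)-1|=\big|\mathbb E_v[M_t\mid Y_t,\dots,Y_T]\big|\le\mathbb E_v[M^*\mid Y_t,\dots,Y_T].$$
The right side is a reverse martingale in $t$, so its maximum exceeds $2/3$ with probability at most $\frac94\cdot4e_v$. Thus
$$\sum_vP_v\big(\rho_{v,t}(Y_t)<\tfrac13\text{ for some }t\big)\le18S.\tag{9}$$

*Step 2: good states carry little evidence.* At a good $(t,y)$, let $p_v(y')$ be the transition probabilities and let $q(y')=z_t(y,y')/z_t(y)$. By Cauchy–Schwarz,
$$d_t(y):=\sum_{y'}\frac{(p_0-p_1)^2}{p_0+p_1}\le\chi^2(q\|p_0)+\chi^2(q\|p_1).$$
Under $P_v$, the variables $D_t=\mathbb E_v[L_v\mid Y_t,Y_{t+1}]-\mathbb E_v[L_v\mid Y_t]$ are martingale differences, and $\mathbb E_v[(L_v-1)D_t]=\mathbb E_vD_t^2$. Bessel's inequality gives $\sum_t\mathbb E_vD_t^2\le e_v$. At a good state,
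$$\mathbb E_v[D_t^2;\,Y_t=y]=\mu_{v,t}(y)\,\rho_{v,t}(y)^2\,\chi^2(q\|p_v).$$
Combining these facts,
$$\sum_{(t,y)\text{ good}}\ \min_v\mu_{v,t}(y)\,d_t(y)\le9(e_0+e_1)=18S.\tag{10}$$

*Step 3: accounting.* Give each path $\gamma=(y_0,\dots,y_t)$ the weight
$$\omega(\gamma)=\frac{2P_0(\gamma)P_1(\gamma)}{P_0(\gamma)+P_1(\gamma)}\le2\min_vP_v(\gamma).$$
The initial path has weight one. By (1), the complete paths have total weight $1-R_*$.

Extending $\gamma$ by $y'$ multiplies its weight by $p_0(y')p_1(y')/\bar p(y')$, where $\bar p$ is a mixture of $p_0$ and $p_1$ depending on $\gamma$. Since $p_0p_1/\bar p+\bar p\ge2\sqrt{p_0p_1}$,
$$\sum_{y'}\frac{p_0p_1}{\bar p}\ge1-\sum_{y'}(\sqrt{p_0}-\sqrt{p_1})^2\ge1-d_t(y_t).$$

Now grow all paths one step at a time, discarding each at its first bad state. The discarded paths are disjoint events, so by (9) their total weight is at most $36S$. By (10), the extensions lose at most another $36S$. Hence $1-R_*\ge1-72S$, and
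$$R_{w+1}=\frac S{1+S}\ge\frac{R_*}{72+R_*}\ge\frac{R_*}{73}.\qquad∎$$

### 4.2 A necessary order

The order in Theorem 3 cannot be lowered, even on trees.

**Theorem 4.** *Fix $k\ge1$. For each $m\ge2$ there is a model on the complete $m$-ary tree of depth $k$, with at most three values per behavior, such that $R_*\ge(1-1/e)^k$ and $R_k=O_k(1/m)$. This tree has pathwidth at most $k$.*

*Proof.* The root-to-leaf paths, taken from left to right, are bags of size $k+1$. This gives the pathwidth bound.

Every node, including the root, is a behavior, and is either *off* or *active*. The model is as follows.

- The root is active.
- An active internal node is *high* with probability $1/m$, and *low* otherwise.
- The children of an off node are off, and the children of a high node are active. The children of a low node are active independently with probability $1/m$.
- An active leaf displays $V$.

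The behaviors reveal $V$ if some leaf is active, and are uninformative otherwise. So $R_*$ is the probability that some leaf is active. Each active internal node has an active child with probability at least $1-1/e$, which gives $R_*\ge(1-1/e)^k$.

Define $Q_v$ in the same way as $P_v$, but give high the weight $-1/(m-1)$ and low the weight $m/(m-1)$. These weights sum to one. The total weight with which an active node activates a specified child is now
$$-\frac1{m-1}+\frac m{m-1}\cdot\frac1m=0.\tag{11}$$

We check that this pair is $k$-matched. Fix a configuration on a set $U$ of at most $k$ nodes. If it contains no active leaf, its weight does not depend on $v$.

Suppose it contains an active leaf $\ell$. This leaf has $k$ proper ancestors, and $U$ has at most $k-1$ other nodes. So some proper ancestor $a$ is not the lowest common ancestor of $\ell$ and any node of $U$. Then $a\notin U$, and all nodes of $U$ below $a$ lie in the branch toward $\ell$. Both $a$ and its child in that branch must be active. Summing out the other branches of $a$, and then its choice of high or low, produces the factor (11). The configuration therefore has weight zero under both $Q_0$ and $Q_1$.

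To bound the cost, let $\kappa_j$ be $\sum Q_v^2/P_v$ for a subtree of height $j$ with an active root. Then $\kappa_0=1$ and
$$\kappa_j=\frac m{(m-1)^2}\,\kappa_{j-1}^m+\Big(\frac m{m-1}\Big)^3\Big(1+\frac{\kappa_{j-1}-1}m\Big)^m.$$
If $\kappa_{j-1}=1+O(1/m)$, the first term is $O(1/m)$ and the second is $1+O(1/m)$. By induction and Lemma 1, $R_k\le S_k\le\kappa_k-1=O_k(1/m)$. ∎

Encoding each node by two bits gives a network of binary behaviors, each with at most two observed parents, that obeys the same bounds. For $k=1$, this network is a tree in which only the arrows leaving one behavior fail to be prerequisites, and linear objectives already lose a factor $\Omega(n)$. So Theorem 1 depends on the prerequisites as well as on the tree shape.

**Corollary 3.** *Let $\mathcal G$ be a class of graphs. There is an order $k$ for which $R_*/R_k$ is bounded over all models that factor over graphs in $\mathcal G$ if and only if $\mathcal G$ has bounded pathwidth.*

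*Proof.* Theorem 3 gives sufficiency. For necessity we use the theorem of Robertson and Seymour [13] that, for every forest $H$, the graphs with no $H$ minor have bounded pathwidth. If $\mathcal G$ has unbounded pathwidth, each tree from Theorem 4 is therefore a minor of some $G\in\mathcal G$.

Use equality factors to make all vertices in each branch set of the minor copies of one behavior. Place each edge factor of the tree on an edge joining the corresponding branch sets, place the root's factor on one of its copies, and make all remaining vertices constant. The resulting model factors over $G$ and has the same $R_k$ and $R_*$. ∎

## 5 Application to Twitter

The notification network of [11] departs from a funnel in two ways. A tweet can be reached by either `Click` or `Open`, and these two behaviors influence the anchor "See less often" without being required for it.

Both departures involve only the anchor's observed parents, $W=(\texttt{NTabView},\texttt{Click},\texttt{Open})$. As the network is described in [11], fixing $W$ leaves only single prerequisites, such as the nested linger thresholds. Our guarantee extends to any model of this kind.

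**Corollary 4.** *Let the prior be uniform. Suppose that, given each value of a set $W$ of behaviors, the remaining behaviors form a funnel. Then some objective of the form*
$$\beta_0(W)+\sum_{c\notin W}\beta_c(W)B_c$$
*has reliability at least $\frac5{16}R_*$.*

*Proof.* Regress $V$ linearly on the remaining behaviors within each value of $W$, and call the result $f$. Let $m=|2\mathbb P(V=1\mid W)-1|$, and let $R_1(W)$ and $R_*(W)$ be the conditional reliabilities, taken as zero when $m=1$. Decomposing the variance of $V$ gives
$$R(f)=\mathbb E[m^2+(1-m^2)R_1(W)],\qquad R_*=\mathbb E[m^2+(1-m^2)R_*(W)].$$
Theorem 1 with $\theta=(1-m)/2$ gives $R_1(W)\ge\frac{1-m}{3-m}R_*(W)$. It therefore suffices that, for all $s\in[0,1]$,
$$m^2+(1-m^2)\frac{1-m}{3-m}\,s\ge\frac5{16}\big(m^2+(1-m^2)s\big).$$
Both sides are affine in $s$, and the case $s=0$ is clear. At $s=1$ the inequality reduces to $32m^2-11m+1\ge0$, which holds because the discriminant is negative. ∎

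The example of a nonlinear inference given in [11] is that active minutes are stronger evidence after `Open` than after `Click`. This is an interaction with $W$. Corollary 4 says that, once weights may depend on $W$, all further interactions together improve reliability by a factor of at most $3.2$.

## 6 Assessing the guarantees

**Reliability and validity.** Our results take the fitted model as correct. The anchor is still needed to compute the weights, and whether $V$ deserves the name "value" remains the question of validity discussed in [11]. The optimal weights can be negative, and we do not model producers who respond to them. We have not used Twitter data.

**What remains open.** We have not found the exact worst case on funnels, which lies between $5/2$ and $3$ under the uniform prior. The constant $73$ is not optimized. The necessity in Corollary 3 uses three-valued behaviors, and we have not characterized the graph classes when all behaviors are binary.

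## 7 Summary

We compared the posterior probability of value with simpler objectives derived from the same model. When behaviors are linked by single prerequisites, a weighted sum computed in linear time keeps at least a third of the posterior's reliability under the uniform prior. For general dependence, order $w+1$ suffices at pathwidth $w$, and no fixed order suffices on a class of unbounded pathwidth. A designer can thus bound the benefit of a nonlinear objective from the structure of the network, before fitting it.
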